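# Perfect Comparisons Are the Worst Case: Secretary Ratios under Independent Noise, Bias and Incomparability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study secretary problems in which the true ranking is uniformly random and each pair of candidates is compared through its own known channel, independently of the other pairs. A channel may be exact, absent, noisy, or tilted toward one of the two candidates. The benchmark is the best offline rule that sees all the comparisons. We prove that the classic algorithms, run on posterior rankings, keep their guarantees in every such network. One hires the best candidate with at least $1/e$ times the offline probability. Another has expected rank at most $C_1\approx3.8695$ times the offline optimum. Both constants are tight. We also show that the multi-color secretary problem of Correa, Cristi, Dütting and Norouzi-Fard is the exact worst case among networks with given offline shortlist probabilities. Finally, the $1/e$ guarantee can be attained while exactly reproducing the hiring proportions of any offline rule.

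## 1. Introduction

The secretary problem has two famous solutions. The best candidate can be hired with probability $1/e$ (Lindley, 1961; Dynkin, 1963), and the expected rank of the hire can be kept below $3.87$ (Chow et al., 1964). Both assume that any two candidates can be compared without error. Real evaluations seldom allow this. Panels interview overlapping sets of applicants, some pairs are hard to tell apart, and mistakes may favor one kind of applicant over another.

Correa et al. (2021) proposed a way to measure the cost of deciding online in such circumstances: compete with an offline rule that has the same limited ability to compare. They solved the case in which candidates are split into colors, with perfect comparisons inside a color and none across colors. Their analysis uses the fact that each color is an ordinary secretary problem.

In this paper we allow an arbitrary pattern of missing, noisy and biased comparisons. The evidence about a candidate now depends on whom she was compared with, whom those candidates were compared with, and so on. Much of it appears only after she has left. Halfway through the process, the online algorithm has seen about a quarter of the pairs. It is not clear that any constant ratio is possible, and in two nearby models none is (Section 4.2).

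### 1.1. Our Results

Our model is a *comparison network*: every pair has its own channel, and the channels act independently given the true ranking. Unless stated otherwise, the channels are known and the ranking is uniformly random. We place no restriction on computation.

Our first result concerns hiring the best candidate, and allows an arbitrary prior on who she is. Let $p_j$ be the probability that she is in position $j$ of the optimal offline shortlist. We show that the multi-color algorithm, with shortlist positions in place of colors, succeeds with at least the probability that Correa et al. computed for colors with priors $p_1,p_2,\dots$ (Theorem 1). Their model is therefore the worst case among all networks with these probabilities. In particular, the following rule is $e$-competitive in every network: wait until time $1/e$, then hire the first candidate who is the most likely to be the best.

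Our second result concerns the expected rank. The thresholds of Chow et al., applied to posterior ranks, are within a factor

$$C_1=\prod_{j\ge1}\Big(\frac{j+2}{j}\Big)^{1/(j+1)}\approx3.8695$$

of the offline optimum in every network (Theorem 4). Thus, for both classic objectives, the ratio between online and offline performance is worst when comparisons are perfect. The theorem covers a one-parameter family of losses and rewards.

The same approach gives several further results.

- Any offline rule has an online version with exactly the same distribution of the hired candidate, given that someone is hired, and at least $1/e$ of its success probability (Theorem 2).
- For hiring the best, the factor $1/e$ also holds against the best robust offline rule when an adversary picks the channels from known sets (Theorem 3).
- If every comparison is exact or absent, the factor $1/e$ holds for every nonnegative monotone reward (Theorem 5).
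- For linear matroids and bipartite assignments, the factor $1/e$ holds against every offline rule whose hiring probabilities are monotone in true rank (Theorem 6).

Two ideas drive the proofs. First, if we pretend that all absent candidates are worse than all present ones, we can simulate every missing comparison. The simulated instance has exactly the distribution of the real one. Second, the weights that the optimal expected-rank rule puts on relative ranks form a mixture of geometric sequences. This lets us bound its loss by that of offline rules working on random subsamples, with no loss in the constant.

## 2. The Best-Choice Problem on a Comparison Network

There is a set $N$ of $n$ candidates with a hidden ranking $\sigma$, where $\sigma(r)$ is the candidate of rank $r$. We write $x\succ y$ if $x$ is better than $y$. Each pair $\{x,y\}$ has two distributions $Q_{xy}$ and $Q_{yx}$ on a finite set of signals. It emits one signal, drawn from $Q_{xy}$ if $x\succ y$ and from $Q_{yx}$ otherwise. Given $\sigma$, the signals are independent. We write $Z$ for all the signals and $Z[S]$ for those of pairs inside $S$.

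Disjoint supports give an exact comparison, and $Q_{xy}=Q_{yx}$ gives incomparability. Unequal error rates in the two directions give a biased comparison.

Candidates arrive in uniform random order. When the set of arrivals is $S$, the algorithm sees $S$ and $Z[S]$, and must irrevocably hire or reject the newest arrival. An offline rule sees $Z$.

Several earlier models restrict comparisons without noise. Freij & Wästlund (2010), Kumar et al. (2011) and Garrod & Morris (2013) seek any maximal element of a partial order, and Feldman & Tennenholtz (2012) compare candidates within parallel queues. Salem & Gupta (2024) model bias by a partial order, and Benomar et al. (2024) add a budget of comparisons across colors. The closest work with noise is by Krieger & Samuel-Cahn (2012), who add noise to the candidates' values. Noise on pairs is standard in offline sorting (Braverman & Mossel, 2008). We are not aware of an earlier constant guarantee for general networks, even without noise.

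### 2.1. Key Definitions

**Priors.** Let $\mathbf P$ be the law of $(\sigma,Z)$ when $\sigma$ is uniform, and let $\mathbf P_x$ be $\mathbf P$ conditioned on $x$ being the best. In this section the prior is $\mathbf P_w=\sum_xw_x\mathbf P_x$ for a given probability vector $w$. Uniform $w$ gives $\mathbf P$.

**Definition 1** (profile). Sort $N$ by decreasing $\mathbf P_w(x\text{ is best}\mid Z)$, and let $p_j$ be the probability that the $j$-th candidate in this list is the best. We call $\mathbf p=(p_1,p_2,\dots)$ the *profile*, with $p_j=0$ for $j>n$.

The offline optimum is $\mathrm{OPT}=p_1$. In the multi-color problem with color sizes $n_j$ and priors $p_1\ge\dots\ge p_k$, we have $w_x=p_j/n_j$ for $x$ of color $j$, and the profile is $(p_1,\dots,p_k)$.

**Arrival times.** As usual (Gianini & Samuels, 1976), candidates arrive at independent uniform times in $[0,1]$. An algorithm that knows $n$ can generate these times itself. Let $S_s$ be the set of arrivals by time $s$. It is an *$s$-sample*: it contains each candidate independently with probability $s$, independently of $(\sigma,Z)$.

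**Definition 2** (completion). For $S\subseteq N$, let $\sigma^S$ list $S$ in its true order, followed by $N\setminus S$ in a fresh uniformly random order. Let $Z^S$ agree with $Z$ inside $S$. For every other pair, draw a fresh signal from the distribution that $\sigma^S$ prescribes.

Generating $Z^S$ requires only $S$ and $Z[S]$, because the true order inside $S$ is irrelevant to the fresh signals. All randomness used for completions and by offline rules is drawn in advance, separately for each $S$.

### 2.2. Optimal Online Algorithm

#### 2.2.1. The Algorithm

Fix thresholds $0<t_1\le t_2\le\dots\le1$ such that $J(s)=|\{j:t_j<s\}|$ is finite for $s<1$. Put

$$a(s)=\prod_{j\le J(s)}\frac{t_j}{s}.$$

**Algorithm 1** PosteriorThresholds($\mathbf t$)

> When candidate $x$ arrives at time $s$:
> 1. Sort $S_s$ from most to least promising given $Z[S_s]$, breaking ties by label.
> 2. If $x$ is in position $j$ and $t_j<s$, hire $x$ and stop.

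In this section we sort $S$ by the posterior probability of being the best, which for $x\in S$ is proportional to $w_x\mathbf P_x(Z[S])$. This uses only the priors and channels of candidates who have arrived.

#### 2.2.2. Competitive Ratio

**Theorem 1** (best choice). *For every comparison network and every prior $\mathbf P_w$, Algorithm 1 hires the best candidate with probability at least*

$$G(\mathbf p,\mathbf t)=\int_0^1a(s)\sum_{j\le J(s)}p_j\,ds,$$

*where $\mathbf p$ is the profile. For every probability vector $p_1\ge\dots\ge p_k>0$, the infimum of the optimal online success probability over instances with profile $\mathbf p$ equals $\max_{\mathbf t}G(\mathbf p,\mathbf t)$.*

Taking the first $k$ thresholds equal and the rest equal to $1$ gives the following bounds.

**Corollary 1.** *With $k=1$ and threshold $1/e$, the success probability is at least $\mathrm{OPT}/e$. With $k\ge2$ and threshold $k^{-1/(k-1)}$, it is at least $k^{-1/(k-1)}(p_1+\dots+p_k)/k$.*

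The main difficulty is to relate what can be inferred from a sample to what can be inferred from the whole network. Treating absent candidates as worthless is a familiar device when values are observed. Our first lemma shows that here it preserves the joint law of the ranking and the signals.

**Lemma 1.** *Under $\mathbf P$, let $T$ be a random set that is independent of $(\sigma,Z)$ and whose law is invariant under permutations of $N$. Let $K=\{r:\sigma(r)\in T\}$. Then $(\sigma^T,Z^T)$ has law $\mathbf P$ and is independent of $K$.*

*Proof.* By invariance, the law of $K$ given $\sigma$ does not depend on $\sigma$. Write $\sigma^T=\sigma\circ\kappa$, where $\kappa$ lists $K$ in increasing order and then the remaining ranks in uniformly random order. The pair $(K,\kappa)$ is independent of $\sigma$, so $\sigma\circ\kappa$ is uniform given $(K,\kappa)$.

Given $(\sigma,K,\kappa)$, the signals in $Z^T$ are independent, and each has the distribution that $\sigma^T$ prescribes. For a pair inside $T$ this holds because $\sigma$ and $\sigma^T$ order it in the same way. For the other pairs it holds by construction. ∎

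The event $\{\sigma(1)=x,\ x\in T\}$ equals $\{\sigma^T(1)=x,\ 1\in K\}$. Hence, for an $s$-sample $T$ and any set $E$ of signal vectors,

$$\mathbf P_x(x\in T,\ Z^T\in E)=s\,\mathbf P_x(Z\in E).\tag{1}$$

The second ingredient is a version of the standard survival calculation for random arrivals (see Kumar et al., 2011; Kesselheim et al., 2013). We add random quitting to make it exact.

**Lemma 2.** *Fix sets $W(S,s)\subseteq S$, piecewise constant in $s$, with $|W(S,s)|\le J(s)$. Consider the process that hires a candidate arriving at time $s$ if she is in $W(S_s,s)$, and that also quits at rate $(J(s)-|W(S_s,s)|)/s$. For each $x\in W(S,s)$, the density of hiring $x$ at time $s$ with $S_s=S$ is*

$$\frac{a(s)}{s}\Pr(S_s=S).$$

*The density of quitting at time $s$ with $S_s=S$ is $J(s)-|W(S,s)|$ times this quantity. The process is still running at time $s$ with probability $a(s)$.*

*Proof.* Let $F_S(s)$ be the probability that $S_s=S$ and the process is still running. Each absent candidate arrives at rate $1/(1-s)$. Writing $W=W(S,s)$ and $J=J(s)$, we have almost everywhere

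$$F_S'=\sum_{x\in S\setminus W}\frac{F_{S-x}}{1-s}-\Big(\frac{n-|S|}{1-s}+\frac{J-|W|}{s}\Big)F_S .$$

Let $b_S=s^{|S|}(1-s)^{n-|S|}=\Pr(S_s=S)$. Since $b_{S-x}/(1-s)=b_S/s$ and $a'=-Ja/s$, the functions $ab_S$ solve this linear system. They agree with $F_S$ at $s=t_1$, and the coefficients are locally bounded on $[t_1,1)$. So $F_S=ab_S$. The hiring density is $F_{S-x}/(1-s)=ab_S/s$, and the other claims follow. ∎

We always apply Lemma 2 after conditioning on the ranking, the signals and the randomness drawn in advance.

*Proof of Theorem 1.* Let $W(S,s)$ consist of the first $\min\{J(s),|S|\}$ candidates in the algorithm's list. Adding random quitting can only lower the success probability. By Lemma 2, that probability is therefore at least

$$\int_0^1\frac{a(s)}{s}\,\mathbf P_w\big(\sigma(1)\in W(S_s,s)\big)\,ds .\tag{2}$$

Among subsets of $S$ of size at most $J(s)$ chosen from $Z[S]$ and independent randomness, $W(S,s)$ is the most likely to contain the best candidate. One competing choice is $S\cap L(Z^S)$, where $L(Z)$ is the set of the first $J(s)$ candidates in the offline list. By (1),

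$$\mathbf P_w\big(\sigma(1)\in W(S_s,s)\big)\ge s\sum_xw_x\mathbf P_x\big(x\in L(Z)\big)=s\sum_{j\le J(s)}p_j .$$

Substituting in (2) proves the guarantee.

For tightness, Correa et al. (2021, Theorem 1) show that for $k$ colors with priors $\mathbf p$, the optimal online success probability in the worst case over color sizes is $G(\mathbf p,\mathbf t^*)$ for certain thresholds $\mathbf t^*$. Those instances have profile $\mathbf p$. ∎

#### 2.2.3. Fairness

The most successful offline rule may be very unfair, so one may prefer a rule that obeys quotas or equalizes opportunities. Any such rule can be moved online, provided the whole network is known in advance.

**Theorem 2** (exact fairness). *Let $A$ be any randomized offline rule that returns one candidate.*

*(a) Some online algorithm satisfies $\mathbf P_x(\mathrm{ALG}=x)=\mathbf P_x(A=x)/e$ for every $x$.*

*(b) Some online algorithm satisfies $\mathbf P_x(\mathrm{ALG}=x)\ge\mathbf P_x(A=x)/e$ and, under the uniform prior, $\mathbf P(\mathrm{ALG}=x)=(1-1/e)\,\mathbf P(A=x)$ for every $x$.*

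Part (a) scales every candidate's chance of being hired when she is the best by the same factor. In part (b), conditional on hiring, all proportions are those of $A$. This holds simultaneously for any number of overlapping groups.

*Proof.* Use $t_1=1/e$ and $t_j=1$ for $j\ge2$, so that $a(s)=1/(es)$ for $s>1/e$. For these times let $W(S,s)=\{A(Z^S)\}\cap S$, and run the process of Lemma 2, including its quitting. By (1),

$$\mathbf P_x(\mathrm{ALG}=x)=\int_{1/e}^1\frac{1}{es^2}\cdot s\,\mathbf P_x(A=x)\,ds=\frac{\mathbf P_x(A=x)}{e}.$$

This proves (a).

The process quits only when $A(Z^{S_s})$ has not yet arrived. For (b), instead of quitting, wait for that candidate and hire her. This can only increase the probabilities in (a). By Lemmas 2 and 1,

$$\mathbf P(\mathrm{ALG}=x)=\int_{1/e}^1\frac{\mathbf P(A(Z^{S_s})=x)}{es^2}\,ds=\Big(1-\frac1e\Big)\mathbf P(A=x).\qquad∎$$

Often the bias is known only up to some limits. Suppose that each $Q_{xy}$ is only known to lie in a nonempty set $\mathcal Q_{xy}$. An adversary sees the ranking, but not the arrival times, and picks all the channels, possibly at random and in a coordinated way. The signals are then drawn independently.

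**Theorem 3** (unknown bias). *Suppose that under $\mathbf P_w$ an offline rule finds the best candidate with probability at least $q$ against every such adversary. Then some online algorithm does so with probability at least $q/e$ against every such adversary.*

*Proof.* Fix one member of each $\mathcal Q_{xy}$ for use in completions, and run the algorithm of Theorem 2(a). Fix an adversary and a time $s$, and condition on the best candidate being in $T=S_s$. This event has probability $s$. By the argument for (1), $\sigma^T$ then has the prior law of $\sigma$, and its first candidate is the true best.

Given $\sigma$, $T$, $\sigma^T$ and the adversary's choices, the signals in $Z^T$ are independent, each with a distribution that is admissible for $\sigma^T$. Averaging, the law of $Z^T$ given $\sigma^T$ is one that some adversary can produce. So $A(Z^T)$ is the best candidate with conditional probability at least $q$. Lemma 2 gives success probability at least $\int_{1/e}^1sq/(es^2)\,ds=q/e$. ∎

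## 3. The Expected-Rank Problem on a Comparison Network

We return to known channels and assume from now on that the ranking is uniform. The goal is to hire a candidate who is good on average.

### 3.1. Key Definitions

**Quantiles.** Generate the ranking from independent uniform *quantiles* $U_x\in(0,1)$, with smaller being better. Hiring $x$ incurs loss $h(U_x)$, and $\mathrm{OPT}$ is the least expected loss of an offline rule. The quantile of the candidate of rank $r$ has mean $r/(n+1)$, so $h(u)=u$ is the expected-rank objective.

**Definition 3** (regular loss). Let $\alpha>-1$ and $\alpha\neq0$. A nondecreasing function $h$ on $(0,1]$ is *$\alpha$-regular* if $\alpha h\ge0$ and $h(u)/u^\alpha$ is nonincreasing.

For $\alpha>0$ these are losses such as $u^\alpha$. For $\alpha<0$ they are negated rewards, such as the Pareto-distributed value $u^\alpha$. They are integrable because $|h(u)|\le|h(1)|\max\{1,u^\alpha\}$. Extend $h$ by setting $h(u)=h(1)$ for $u>1$. Then

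$$h(u/s)\le s^{-\alpha}h(u)\qquad\text{for all }u,s\in(0,1].\tag{3}$$

For $u\le s$ this is the definition. For $u>s$ we have $h(1)\le u^{-\alpha}h(u)\le s^{-\alpha}h(u)$, using $\alpha h\ge0$.

**Shortlist losses.** Let $m_x(S)=\mathbf E[h(U_x)\mid Z[S]]$ for $x\in S$. Sort these numbers increasingly and append infinitely many *blanks* of value $h(1)$. The sequence remains sorted. Let $\mu_j(s)$ be the expectation of its $j$-th entry when $S$ is an $s$-sample. Write $\mu_j=\mu_j(1)$, so that $\mu_1=\mathrm{OPT}$.

### 3.2. Optimal Online Algorithms

#### 3.2.1. General Networks

We run Algorithm 1, sorting by increasing $m_x(S)$, with thresholds

$$t_j=\prod_{i\ge j}\Big(\frac{i}{i+\alpha+1}\Big)^{1/(i+\alpha)}.$$

The products converge, and $t_j$ increases to $1$. If nobody has been hired by the last arrival, we hire the last candidate. For $\alpha=1$ these are the thresholds of Chow et al. (1964). They do not depend on the network.

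**Theorem 4** (regular losses). *For every comparison network with a uniform ranking and every $\alpha$-regular $h$, this algorithm satisfies*

$$\mathbf E\,h(U_{\mathrm{ALG}})\le C_\alpha\cdot\mathrm{OPT},\qquad C_\alpha=t_1^{-\alpha}=\prod_{j\ge1}\Big(1+\frac{\alpha+1}{j}\Big)^{\alpha/(j+\alpha)}.$$

For $\alpha<0$, the statement says that the algorithm collects at least a fraction $C_\alpha$ of the offline reward $-\mathrm{OPT}$.

**Corollary 2** (expected rank). *In every comparison network with a uniform ranking, the expected rank of the hire is at most $C_1\approx3.8695$ times the least expected rank of an offline rule. No smaller constant holds for all networks.*

Tightness follows from Chow et al. (1964): with perfect comparisons the offline rank is $1$, and the optimal online expected rank tends to $C_1$. Likewise, Robbins (1991) showed that for the loss $r(r+1)\cdots(r+\alpha-1)$ at rank $r$, the online optimum tends to $\alpha!\,C_\alpha$. So Theorem 4 is tight for every positive integer $\alpha$.

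The new difficulty is that the algorithm often has to settle for the second, third or later entry of its list. With perfect comparisons and $h(u)=u$, we have $\mu_j=j\mu_1$ for $j\le n$. For a general network we have no termwise bound of this kind. We instead control geometric averages of the $\mu_j$, and then show that the algorithm's loss is bounded by a mixture of exactly these averages.

**Lemma 3.** *For all $J\ge1$ and $s\in(0,1]$, we have $\sum_{j\le J}\mu_j(s)\le s^{-\alpha}\sum_{j\le J}\mu_j$.*

*Proof.* Let $T$ be an $s$-sample. Set $\tilde U_x=sU_x$ for $x\in T$, and draw $\tilde U_x$ independently and uniformly from $(s,1)$ for $x\notin T$. Use $\tilde U$ to order the absent candidates in the completion. The $\tilde U_x$ are independent and uniform on $(0,1)$, and they induce $\sigma^T$. As in Lemma 1, the signals $Z^T$ have the prescribed law given $\tilde U$. Hence

$$(\tilde U,Z^T)\text{ has the law of }(U,Z),\qquad T=\{x:\tilde U_x\le s\}.\tag{4}$$

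Compute the offline list from $Z^T$, take its first $J$ entries, and replace candidates outside $T$ by blanks. This selects $J$ candidates of $T$ or blanks, using only $T$, $Z[T]$ and independent randomness. Its expected total loss is therefore at least $\sum_{j\le J}\mu_j(s)$.

A listed candidate $x$ contributes $h(\tilde U_x/s)$, whether or not she is in $T$. By (3), this is at most $s^{-\alpha}h(\tilde U_x)$. An entry that was already blank contributes $h(1)\le s^{-\alpha}h(1)$. Taking expectations and using (4) proves the lemma. ∎

**Lemma 4.** *For all $\rho\in(0,1)$, we have $\sum_{j\ge1}\rho(1-\rho)^{j-1}\mu_j\le\rho^{-\alpha}\mu_1$.*

*Proof.* Let $T$ be a $\rho$-sample. Consider a decision maker who sees all of $Z$ but must choose from $T$, and who receives a blank if $T$ is empty. Her optimal choice is the first member of $T$ in the offline list. Independently of $Z$, it is in position $j\le n$ with probability $\rho(1-\rho)^{j-1}$. The terms with $j>n$ account for $T=\emptyset$.

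Her expected loss is thus the left-hand side. It is at most $\mu_1(\rho)$, since she could ignore the signals outside $T$. Now apply Lemma 3 with $J=1$. ∎

The last ingredient concerns the thresholds alone.

**Lemma 5.** *Let $\pi_j=\int_{t_j}^1a(s)s^{-1-\alpha}\,ds$. There is a nonnegative measure $\nu$ on $(0,1)$ such that*

$$\pi_j=\int\rho(1-\rho)^{j-1}\,d\nu(\rho)\quad\text{for all }j\ge1,\qquad\int\rho^{-\alpha}\,d\nu(\rho)=C_\alpha .$$

*Moreover, $a(s)\to0$ as $s\to1$.*

*Proof.* Put $B_j=a(t_j)t_j^{-\alpha}$, so that $B_1=C_\alpha$. On $[t_j,t_{j+1}]$ we have $a(s)=a(t_j)(t_j/s)^j$. Also $(t_j/t_{j+1})^{j+\alpha}=j/(j+\alpha+1)$. Therefore $B_{j+1}=B_j\,j/(j+\alpha+1)$, which gives

$$B_j=C_\alpha\frac{\Gamma(j)\,\Gamma(\alpha+2)}{\Gamma(j+\alpha+1)}=C_\alpha(\alpha+1)\int_0^1y^{j-1}(1-y)^\alpha\,dy.\tag{5}$$

In particular $B_j\to0$, and hence $a(s)\to0$. Integrating over $[t_j,t_{j+1}]$ gives

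$$d_j:=\pi_j-\pi_{j+1}=\frac{(\alpha+1)B_j}{(j+\alpha)(j+\alpha+1)}.\tag{6}$$

Next, observe that

$$\frac1{(j+\alpha)(j+\alpha+1)}=\int_0^1z^{j-1}\,z^\alpha(1-z)\,dz .$$

Multiply this by (5) and let $\rho=1-yz$. This yields $d_j=\int(1-\rho)^{j-1}d\eta(\rho)$, where $\eta$ is a nonnegative measure on $(0,1)$ that does not depend on $j$. Since $\pi_j=\sum_{i\ge j}d_i$, the measure $d\nu=\rho^{-2}d\eta$ satisfies the first identity.

For the second, let $c_j=\binom{j-1+\alpha}{j-1}>0$. The binomial series gives $\sum_jc_j\rho(1-\rho)^{j-1}=\rho^{-\alpha}$. By (5), $\sum_{i\le j}c_i=\binom{j+\alpha}{j-1}=C_\alpha/B_j$. All terms are nonnegative, so by (6),

$$\int\rho^{-\alpha}d\nu=\sum_jc_j\pi_j=\sum_jd_j\frac{C_\alpha}{B_j}=C_\alpha\sum_{j\ge1}\frac{\alpha+1}{(j+\alpha)(j+\alpha+1)}=C_\alpha .\qquad∎$$

*Proof of Theorem 4.* Add the random quitting of Lemma 2, and charge $h(1)$ for quitting. The modified process stops almost surely, because $a(s)\to0$. If it hires, the real algorithm hires the same candidate. If it quits, the real algorithm's loss is at most $h(1)$.

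In Lemma 2, quitting accounts exactly for the blanks among the first $J(s)$ entries of the list. Applying Lemmas 2, 3, 5 and 4 in turn,

$$
\begin{aligned}
\mathbf E\,h(U_{\mathrm{ALG}})
&\le\int_0^1\frac{a(s)}s\sum_{j\le J(s)}\mu_j(s)\,ds
\le\sum_j\pi_j\mu_j\\
&=\int\sum_j\rho(1-\rho)^{j-1}\mu_j\,d\nu(\rho)
\le\mu_1\int\rho^{-\alpha}d\nu(\rho)=C_\alpha\mu_1 .
\end{aligned}
$$

All the $\mu_j$ have the same sign, which justifies exchanging sums and integrals. ∎

#### 3.2.2. Noiseless Networks

Call a network *noiseless* if every comparison is exact or uninformative. Such a network is an arbitrary graph of comparable pairs. Here no regularity assumption is needed for rewards.

**Theorem 5** (arbitrary rewards). *Consider a noiseless network with a uniform ranking, and let $f\ge0$ be nonincreasing and integrable. Run Algorithm 1 sorting by decreasing posterior mean of $f(U_x)$, with $t_1=1/e$ and $t_j=1$ for $j\ge2$. Its expected reward is at least $1/e$ times that of every offline rule.*

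*Proof.* Given $Z$, the vector $U$ is uniform on the set of points consistent with the observed comparisons. A beaten candidate is worse than the one who beat her. So some optimal offline rule $A$ always picks an unbeaten candidate.

If $x$ is unbeaten, decreasing the coordinate $u_x$ preserves consistency. The sections of the consistent set therefore shrink as $u_x$ grows, so the posterior density of $U_x$ is nonincreasing. Averaging over $Z$, the quantile $U_A$ has a nonincreasing density $g$.

For an $s$-sample $T$, consider picking $A(Z^T)$ if she is in $T$, and nobody otherwise. By (4), this earns

$$\int_0^sf(v/s)g(v)\,dv=s\int_0^1f(u)g(su)\,du\ge s\,\mathbf Ef(U_A).$$

The first candidate in the algorithm's list earns at least as much. By Lemma 2, the expected reward is at least $\int_{1/e}^1\frac{1}{es^2}\,s\,\mathbf Ef(U_A)\,ds=\mathbf Ef(U_A)/e$. ∎

## 4. Extensions and Limits

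### 4.1. Several Hires

Correa et al. (2021) ask about combinatorial versions of their problems. Completion combines directly with known algorithms that re-solve the problem on each prefix of the arrivals.

**Theorem 6** (linear matroids and assignments). *Consider a known comparison network with a uniform ranking and $n\ge2$. Let $A$ be an offline rule that hires an independent set of a known linear matroid, and let $g_x(r)=\mathbf P(x\in A\mid\sigma(r)=x)$. Some online algorithm hires an independent set and satisfies*

$$\mathbf P(x\in\mathrm{ALG}\mid\sigma(r)=x)\ge\frac1e\min_{r'\le r}g_x(r')\qquad\text{for all }x,r.$$

*The same holds for each candidate–position pair when $A$ assigns candidates to distinct positions.*

Suppose that $A$ is monotone, meaning that each $g_x$ is nonincreasing. Then every candidate, at every true rank, keeps at least $1/e$ of her offline chance.

*Proof.* We use Bérczi et al. (2026, Lemmas 2 and 3); see also Abdi et al. (2026). For a linear matroid and $1\le k<n$, their algorithm accepts an independent set and has the following property. Given that the first $i>k$ arrivals form $Y$ and that the last of them is $x\in B(Y)$, it accepts $x$ with probability $k/(i-1)$.

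They take $B(Y)$ to be the greedy basis of $Y$. However, their Lemma 2 treats one set $Y$ at a time, and its hypothesis does not involve weights. Every basis is greedy for some weights, so $B(Y)$ may be any basis determined by the information on $Y$.

Choose $B(Y)\supseteq A(Z^Y)\cap Y$, and actually hire an accepted candidate $x$ only if $x\in A(Z^Y)$. Let $Y$ be a uniform $i$-set with rank set $K$, and condition on $K\ni r$. The event $\sigma(r)=x$ equals the event $\sigma^Y(r')=x$, where $r'=|K\cap\{1,\dots,r\}|\le r$. By Lemma 1, given this event, $x\in A(Z^Y)$ with probability $g_x(r')$. The hiring probability is thus at least

$$\sum_{i=k+1}^n\frac1n\cdot\frac{k}{i-1}\cdot\min_{r'\le r}g_x(r').$$

The coefficient is the success probability of the classic secretary rule with cutoff $k$, which is at least $1/e$ for the best $k$.

For assignments, follow Kesselheim et al. (2013) and run the rank-one case separately for each position, using the same completions. Each arrival is proposed for at most one position, so the result is feasible. ∎

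### 4.2. Why the Assumptions Are Needed

**Proposition 1** (dependent noise). *If the noise on different pairs may be correlated according to a known joint law, the best-choice ratio can be $n$, even with a uniform ranking.*

*Proof.* Independently for each $x$, draw masks $\xi_{xy}\in\mathbb Z_n$, for $y\ne x$, uniformly subject to $\sum_y\xi_{xy}=0$. The pair $\{x,y\}$ reveals $\xi_{xy}+\mathbf 1[x\succ y]$ and $\xi_{yx}+\mathbf 1[y\succ x]$ modulo $n$. Summing recovers each candidate's number of wins, so $\mathrm{OPT}=1$.

For $S\ne N$, the masks used inside $S$ are jointly uniform, so $Z[S]$ is independent of $\sigma$. We may assume that an online algorithm hires the last candidate if it reaches her. Its choice is then independent of $\sigma$, and it succeeds with probability $1/n$. ∎

**Proposition 2** (informative priors). *With independent channels but a general known prior on rankings, the best-choice ratio is unbounded.*

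*Proof.* Take $M=2^m$ contenders and $m$ references. A uniformly random contender is the best, the references come next, and the other contenders come last. Only contender–reference pairs are informative. Such a pair emits "+" if the contender is better, and a fair coin otherwise. Picking uniformly among contenders with $m$ pluses succeeds with probability $1-(1-1/M)^M\ge1-1/e$.

Fix $1\le\ell\le m$. The best candidate arrives after more than $m-\ell$ references with probability $\ell/(m+1)$. Any earlier decision depends only on the arrival order and on signals involving the first $m-\ell$ references. Whichever contender is the best, the likelihood of these signals is at most $2^{m-\ell}$ times their likelihood under fair coins. Such a decision is therefore correct with probability at most $2^{m-\ell}/M=2^{-\ell}$. Taking $\ell=\lceil\log_2m\rceil$ bounds the online success probability by $O(\log m/m)$. ∎

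## 5. Conclusion and Open Problems

With a uniform ranking and known independent channels, imperfect comparisons never raise the cost of deciding online above its classical value, either for best choice or for expected rank. The multi-color problem, which might appear to be a special structure, gives the exact worst case for best choice.

Three questions remain. Does Theorem 5 hold for noisy networks and all monotone rewards? Does the constant $C_1$ survive the adversarial bias of Theorem 3? And does Theorem 6 hold for every matroid, as the $1/e$ guarantee does when weights are observed (Huang, 2026)?
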